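\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\Hp}[1]{H^{(#1)}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Lower Bounds for Characterizing Binary Log-Linear Models with Generalized Shannon's Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any $K-1$ positive orders of Generalized Shannon's Entropy (GSE) determine a distribution on $K$ letters up to permutation. This article asks how far that number can be lowered for distributions on $n$ bits with at most $d$-way interactions. For fixed $d$, such a model has $K=2^n$ cells but only $D=\Theta(n^d)$ parameters. If the orders remain arbitrary, the number required stays exponential in $n$ for every $d\ge2$. For large $n$ it is at least $K/10$ when $d=3$, and at least $(1-2/d)K$ for each fixed even $d\ge4$. Thus $K-1$ is optimal up to a constant factor for $d\ge3$, and the factor tends to one as $d$ grows. For Ising models ($d=2$), the number is at least $\frac13(K/n)^{0.528}-1$. If the orders are chosen optimally, then $(2+o(1))D$ of them are necessary and sufficient for each fixed $d\ge2$, whereas exactly $D=n$ are needed for independent bits.
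\end{abstract}

\begin{IEEEkeywords}
distribution characterization, escort distribution, log-linear model, Ising model, zeros of exponential sums, saddle-point method.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{G}{eneralized} Shannon's Entropy (GSE) of order $m$ is the entropy of the escort distribution proportional to $p^m$ \cite{zzhang}. It ignores labels, so it can compare distributions on unrelated alphabets, and a countable family of orders determines a distribution up to permutation \cite{zhangshi}. Zhang \cite{zhang} gave a finite version of this fact. On $K$ letters, any $K-1$ distinct positive orders suffice. For a known multiplicity pattern with $s$ distinct values, any $s-1$ orders suffice. In both cases the orders are arbitrary, and their number equals the number of free parameters.

Large alphabets, such as genotypes or joint firing patterns of neurons, often consist of strings of $n$ binary attributes. There $K-1=2^n-1$ is prohibitive. The usual remedy is a log-linear model with at most $d$-way interactions \cite{bishop}, which has only $D=\sum_{k=1}^d\binom nk$ parameters. The results of \cite{zhang} suggest that about $D$ orders might then be enough. This can be asked for arbitrary orders, as in \cite{zhang}, or for the best orders, whose selection is proposed there as a topic for future work.

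The necessity argument of \cite{zhang} counts dimensions, so it gives no lower bound above $D$. A related non-identifiability result for collision moments \cite{gates} concerns the full simplex. In the other direction, a general theorem of Sontag \cite{sontag} implies that almost every set of $2D+1$ orders suffices. Sontag shows that his bound is sharp for specially constructed systems, which leaves the question open for GSE.

This article shows that the parameter count fails in both senses once interactions are present. In each statement below, both distributions being compared lie in the model.

\begin{itemize}
\item[(i)] (\textbf{Arbitrary orders, $d\ge3$}) For large $n$, at least $K/10$ orders are required when $d=3$, and at least $(1-2/d)K$ for each fixed even $d\ge4$.
\item[(ii)] (\textbf{Arbitrary orders, $d=2$}) At least $\frac13(K/n)^{0.528}-1$ orders are required.
\item[(iii)] (\textbf{Best orders, $d\ge2$}) For fixed $d$, every characterizing set has at least $2D-O(\sqrt D)$ orders, so Sontag's bound is asymptotically exact. If $3d\ge2n-1$, every characterizing set has at least $K-1$ orders.
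\item[(iv)] (\textbf{Best orders, $d=1$}) A suitable set of $n$ orders suffices, and no smaller set does.
\end{itemize}

Several classical ideas enter the proofs. Statement (i) uses a finite, discrete form of the oscillation of the Fourier transform of $e^{-t^{2k}}$, studied by P\'olya \cite{polya}. Statement (ii) combines the dominant-term argument for partial theta series \cite{hutchinson} with the quadratic penalties used to encode constraints in Ising models \cite{lucas}. Statement (iii) uses the change from spins to bonds on a chain, one of the gauge transformations of \cite{beretta}.

Section \ref{sec:prelim} fixes notation and records the tools. Section \ref{sec:main} states Theorem \ref{thm:main} and proves its four parts in Sections \ref{sec:i}--\ref{sec:iv}. Section \ref{sec:upper} gives an independent proof of the bound $K-1$. Section \ref{sec:conclusion} lists what remains open.

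\section{Preliminaries, Notation, and Background}\label{sec:prelim}

For a real function $E$ on an alphabet of $K\ge2$ letters, called an energy, write
\[
Z_E(m)=\sum_x e^{-mE(x)},\qquad p_E(x)=\frac{e^{-E(x)}}{Z_E(1)} .
\]
Every strictly positive distribution has this form. Two distributions are \emph{equivalent} if one is obtained from the other by some permutation of the $K$ letters.

\begin{definition}[GSE \cite{zzhang}]
For $m>0$, the GSE $\Hp{m}(p_E)$ is Shannon's entropy of $p_{mE}$. For a finite set $M\subset(0,\infty)$, put $T_M(p)=(\Hp{m}(p))_{m\in M}$.
\end{definition}

Direct computation gives
\begin{equation}\label{eq:basic}
\Hp{m}(p_E)=-m^2\frac{d}{dm}\frac{\ln Z_E(m)}{m},\qquad
\frac{d}{d\varepsilon}\Hp{m}(p_{E+\varepsilon v})\Big|_{\varepsilon=0}=-m^2\Cov_{p_{mE}}(E,v).
\end{equation}

\begin{definition}[Log-linear model]
Let $1\le d\le n$ and $K=2^n$. The model $\Mod_{n,d}$ consists of all $p_E$ on $\{0,1\}^n$ for which $E$ is a real polynomial of degree at most $d$. Its dimension is $D=\sum_{k=1}^d\binom nk$.
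\end{definition}

\begin{definition}[Characterization numbers]
A set $M$ \emph{characterizes} $\Mod_{n,d}$ if any $p,q\in\Mod_{n,d}$ with $T_M(p)=T_M(q)$ are equivalent. Let $r_d(n)$ be the least size of a characterizing set. Let $R_d(n)$ be the least $r$ such that \emph{every} set of $r$ distinct positive orders is characterizing.
\end{definition}

Both numbers are nondecreasing in $d$, and $r_d(n)\le R_d(n)$. All lower bounds on $R_d(n)$ will come from the next lemma.

\begin{lemma}\label{lem:alt}
Let $E,F$ be energies on the same alphabet, and put $\phi(m)=m^{-1}\ln\big(Z_E(m)/Z_F(m)\big)$.
\begin{enumerate}
\item $\Hp{m}(p_E)-\Hp{m}(p_F)=-m^2\phi'(m)$. This vanishes for all $m>0$ if and only if $p_E$ and $p_F$ are equivalent.
\item Suppose that $E,F$ have degree at most $d$ on $\{0,1\}^n$, and that $Z_E-Z_F$ takes nonzero values of alternating sign at $N\ge2$ increasing positive points. Then $R_d(n)\ge N-1$.
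\end{enumerate}
\end{lemma}

\begin{proof}
The identity follows from \eqref{eq:basic}. The function $\phi$ equals a constant $c$ exactly when $Z_E\equiv Z_{F-c}$. By linear independence of exponentials, this means that $E$ is a rearrangement of $F-c$, which proves (1).

In (2), $\phi$ is nonconstant and has at least $N-1$ zeros. By Rolle's theorem, the inequivalent distributions $p_E,p_F$ have equal GSE at $N-2$ orders. Neither this set of orders nor any subset of it is characterizing.
\end{proof}

Two upper bounds serve as benchmarks.

\begin{proposition}[Zhang {\cite[Theorem III.1(i)]{zhang}}]\label{prop:upper}
Two inequivalent strictly positive distributions on $K$ letters have equal GSE at no more than $K-2$ positive orders. Hence $R_d(n)\le K-1$.
\end{proposition}

\begin{proposition}[Sontag {\cite[Theorem 2]{sontag}}]\label{prop:sontag}
Let $\beta:\R^D\times(0,\infty)\to\R$ be real-analytic. For almost every $(m_1,\dots,m_{2D+1})$ the following holds for all $\theta,\theta'\in\R^D$: if $\beta(\theta,m_i)=\beta(\theta',m_i)$ for every $i$, then $\beta(\theta,m)=\beta(\theta',m)$ for every $m>0$.
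\end{proposition}

\section{Main Results}\label{sec:main}

\begin{theorem}[GSE Characterization of Log-Linear Models]\label{thm:main}
Let $K=2^n$ and $D=\sum_{k=1}^d\binom nk$.
\begin{itemize}
\item[(i)] (Arbitrary orders, $d\ge3$) For all sufficiently large $n$, $R_3(n)\ge K/10$. For each even $d\ge4$ and all $n\ge n_0(d)$,
\[
(1-2/d)K\le R_d(n)\le K-1 .
\]
In particular, $R_d(n)=\Theta(2^n)$ for every fixed $d\ge3$.
\item[(ii)] (Arbitrary orders, $d=2$) For $n\ge2$,
\[
R_2(n)\ge 3^{\lfloor (n-\lceil\log_2n\rceil)/3\rfloor}-1\ge\tfrac13(K/n)^{0.528}-1 .
\]
\item[(iii)] (Best orders, $d\ge2$) For $2\le d\le n$,
\[
2D-O_d\big(n^{\lfloor d/2\rfloor}\big)\le r_d(n)\le2D+1 .
\]
For $d=2$, explicitly, $n^2-n+1\le r_2(n)\le n^2+n+1$. If $3d\ge2n-1$, then $r_d(n)=K-1$.
\item[(iv)] (Best orders, $d=1$) $r_1(n)=n$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}(i): A constant fraction of $K$ for $d\ge3$}\label{sec:i}

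The two energies are obtained by sampling one polynomial on two interlaced grids. There are two steps:
\begin{enumerate}
\item Section \ref{sec:step1} counts the sign changes of $Z_E-Z_F$ through the phase at a complex saddle point.
\item Section \ref{sec:step2} chooses the polynomial.
\end{enumerate}

Fix a real polynomial $f$ of degree $d$ and an interval $[a,b]$. Put $h=(b-a)/(2K)$ and $j(x)=\sum_{k=1}^n2^{k-1}x_k$, and define
\[
E(x)=f\big(a+2j(x)h\big),\qquad F(x)=f\big(a+(2j(x)+1)h\big).
\]
Both energies have degree at most $d$ in the bits, and
\begin{equation}\label{eq:altsum}
Z_E(m)-Z_F(m)=\sum_{l=0}^{2K-1}(-1)^le^{-mf(a+lh)} .
\end{equation}
For $\gamma>0$, let $\Psi_\gamma(z)=i(z-a)-\gamma f(z)$.

\subsubsection{Proof of Step (1): Sign changes from a saddle point}\label{sec:step1}

\begin{lemma}\label{lem:saddle}
Let $I=[\gamma_0,\gamma_1]\subset(0,\infty)$. Let $z_\gamma=x_\gamma+iy_\gamma$ depend continuously on $\gamma\in I$, with $a<x_\gamma<b$ and $y_\gamma>0$. Denote by $\Gamma_\gamma$ the polygonal path
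\[
a\ \to\ a+iy_\gamma\ \to\ b+iy_\gamma\ \to\ b .
\]
Assume that for every $\gamma\in I$:
\begin{itemize}
\item[(A)] $\gamma f'(z_\gamma)=i$ and $\re f''(z_\gamma)>0$;
\item[(B)] $\re\Psi_\gamma(z)<\re\Psi_\gamma(z_\gamma)$ at every other point $z$ of $\Gamma_\gamma$.
\end{itemize}
In the \emph{symmetric case}, where $f$ is even, $[a,b]=[-1,1]$ and $x_\gamma>0$, the mirror point $-\overline{z_\gamma}$ is exempt from (B). Put $\vartheta(\gamma)=\im\Psi_\gamma(z_\gamma)$. Then, for all sufficiently large $n$,
\[
R_d(n)\ge\frac{2|\vartheta(\gamma_1)-\vartheta(\gamma_0)|}{b-a}\,K-3 .
\]
\end{lemma}

\begin{proof}
Put $\omega=\pi/h=2\pi K/(b-a)$ and $m=\gamma\omega$. The function $\omega/\sin(\omega(z-a))$ has residue $(-1)^l$ at $a+lh$. Multiply it by $e^{-mf(z)}$ and integrate around the rectangle
\[
a-h/2\le\re z\le b-h/2,\qquad |\im z|\le y_\gamma .
\]
The integrand takes conjugate values at conjugate points, and $1/\sin w=-2ie^{iw}/(1-e^{2iw})$. Hence \eqref{eq:altsum} becomes
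\begin{equation}\label{eq:contour}
Z_E(\gamma\omega)-Z_F(\gamma\omega)=\frac{2\omega}{\pi}\re\int_{\Gamma_\gamma-h/2}\frac{e^{\omega\Psi_\gamma(z)}}{1-e^{2i\omega(z-a)}}\,dz .
\end{equation}
On the vertical sides the denominator equals $1+e^{-2\omega\im z}\ge1$. On the top side it equals $1+O(e^{-2\omega y_\gamma})$. The estimates below are uniform in $\gamma\in I$ as $\omega\to\infty$.

By (A), $\Psi_\gamma'(z_\gamma)=0$. Taylor's formula and compactness give $\delta,c>0$ such that, for real $|s|\le\delta$, the point $z_\gamma+s$ lies in the interior of the top side and
\[
\re\big(\Psi_\gamma(z_\gamma+s)-\Psi_\gamma(z_\gamma)\big)\le-cs^2 .
\]
Substitute $s=\tau/\sqrt\omega$. Then $\omega\big(\Psi_\gamma(z_\gamma+s)-\Psi_\gamma(z_\gamma)\big)$ tends to $-\gamma f''(z_\gamma)\tau^2/2$ uniformly for bounded $\tau$, and its real part is at most $-c\tau^2$. So this segment contributes
\begin{equation}\label{eq:laplace}
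\frac{e^{\omega\Psi_\gamma(z_\gamma)}}{\sqrt\omega}\left(\sqrt{\frac{2\pi}{\gamma f''(z_\gamma)}}+o(1)\right)
\end{equation}
to the integral, with the principal square root.

In the symmetric case take $\delta<\min_I x_\gamma$. Here $\omega=\pi K$ is a multiple of $2\pi$, so $e^{\omega\Psi_\gamma(-\bar z)}$ is the conjugate of $e^{\omega\Psi_\gamma(z)}$. The mirror segment therefore contributes the conjugate of \eqref{eq:laplace}, which doubles the real part.

By (B) and compactness, there is $c'>0$ with $\re\Psi_\gamma\le\re\Psi_\gamma(z_\gamma)-2c'$ on the rest of $\Gamma_\gamma$. Since $h\to0$, the bound persists with $c'$ in place of $2c'$ when the vertical sides are moved by $h/2$. This part of the integral is negligible. Consequently \eqref{eq:contour} is a positive multiple of
\[
\cos\Big(\omega\vartheta(\gamma)-\tfrac12\arg f''(z_\gamma)\Big)+o(1).
\]
The phase is continuous in $\gamma$, and $|\arg f''(z_\gamma)|<\pi/2$. As $\gamma$ crosses $I$, the phase passes in order through at least $\omega|\vartheta(\gamma_1)-\vartheta(\gamma_0)|/\pi-2$ consecutive multiples of $\pi$. For large $\omega$, the signs of $Z_E-Z_F$ alternate at these points. Lemma \ref{lem:alt} gives the claim.
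\end{proof}

\subsubsection{Proof of Step (2): Choice of the polynomial}\label{sec:step2}
~\\
\emph{Degree three.} Take $f(z)=z^3-3z$ and $[a,b]=[0,\sqrt3]$. For $1<x<\sqrt{3/2}$, set
\[
y=\sqrt{x^2-1},\qquad \gamma=\frac1{6xy},\qquad z_\gamma=x+iy .
\]
The map $x\mapsto\gamma$ is strictly decreasing. Condition (A) holds because $f'(z_\gamma)=6ixy$ and $\re f''(z_\gamma)=6x$. To check (B), write
\[
\re\Psi_\gamma(s+it)=-t-\gamma\,(s^3-3s-3st^2).
\]
On the top side this equals $-y-\gamma(s^3-3x^2s)$. Its unique maximum over $s\ge0$ is at $s=x$, with value $(3-2x^2)/(3y)>0$. On each vertical side it is convex in $t$, equals $0$ at $t=0$, and lies below that maximum at $t=y$. Thus (B) holds.

Since $\im f(z_\gamma)=2y^3$, the phase is $\vartheta=(2x^2+1)/(3x)$. It runs from $1$ to $4\sqrt6/9$, and
\[
\frac{2}{\sqrt3}\Big(\frac{4\sqrt6}{9}-1\Big)=0.1023\ldots>\frac1{10}.
\]
Lemma \ref{lem:saddle}, applied on a sufficiently large compact subinterval, gives $R_3(n)\ge K/10$ for large $n$.

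\emph{Even degree $d\ge4$.} Take $f(z)=z^d$ and $[a,b]=[-1,1]$, which is the symmetric case. Put $\varphi=\pi/(2(d-1))$. For $0<\rho\le(2/\pi)^{1/d}$, set
\[
\gamma=\frac1{d\rho^{d-1}},\qquad z_\gamma=\rho e^{i\varphi},\qquad y=\rho\sin\varphi .
\]
Then $\gamma f'(z_\gamma)=i$ and $\arg f''(z_\gamma)=\pi/2-\varphi$, so (A) holds. Also $\gamma f(z_\gamma)=iz_\gamma/d$, whence
\begin{equation}\label{eq:saddlevalue}
\re\Psi_\gamma(z_\gamma)=-\Big(1-\frac1d\Big)\rho\sin\varphi,\qquad
\vartheta=1+\Big(1-\frac1d\Big)\rho\cos\varphi .
\end{equation}

On the line $\im z=y$, the function $\re z^d$ tends to $+\infty$ at both ends. Its minimum is therefore attained where $\re z^{d-1}=0$. These points have $\arg z=(2k+1)\varphi$ with $0\le k\le d-2$, and there
\[
\re z^d=-(-1)^k\,y\,|z|^{d-1}.
\]
Among them, $|z|=y/\sin(\arg z)$ is largest exactly for $k=0$ and $k=d-2$, both of which are even. So the only minimizers are $z_\gamma$ and $-\overline{z_\gamma}$. This proves (B) on the top side.

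On the side $z=1+it$, $0\le t\le y$, one has $0\le\arg z\le\varphi$. The second derivative of $\re\Psi_\gamma$ in $t$ is then $\gamma\re f''(z)>0$. By convexity, it remains to check $t=0$, where the value is $-\gamma$. By \eqref{eq:saddlevalue}, the required inequality is $(d-1)\rho^d\sin\varphi<1$. It holds because $(d-1)\sin\varphi<\pi/2$. The side $z=-1+it$ follows by symmetry.

As $\rho$ varies, $\vartheta$ covers an interval of length
\[
c_d=\Big(1-\frac1d\Big)\Big(\frac2\pi\Big)^{1/d}\cos\varphi
\ \ge\ 1-\frac1d-\frac{\ln(\pi/2)}d-\frac{\pi^2}{8(d-1)^2}.
\]
For $d\ge4$ the last fraction is at most $\pi^2/(18d)$. Since $\ln(\pi/2)<0.4516$ and $\pi^2/18<0.5484$, it follows that $c_d>1-2/d$. Lemma \ref{lem:saddle} gives $R_d(n)\ge(1-2/d)K$ for large $n$. Proposition \ref{prop:upper} and monotonicity in $d$ complete the proof of (i). \hfill$\square$

\begin{remark}
Multiplying both energies by a positive constant only rescales the orders. For $d=4$ the pair may therefore be written as
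\[
p_j\propto e^{-j^4},\qquad q_j\propto e^{-(j+1/2)^4},\qquad -K/2\le j<K/2 .
\]
Since $c_4>0.58$, these distributions have equal GSE at more than $0.58K$ orders when $n$ is large. They stay apart under every relabeling, because $\max_jp_j>0.57$ and $\max_jq_j<1/2$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}(ii): Exponentially many orders for Ising models}\label{sec:ii}

\begin{proof}
Put $\ell=\lceil\log_2n\rceil$, $k=\lfloor(n-\ell)/3\rfloor$, $N=3^k$ and $\beta=4N$. The second inequality in (ii) follows from $k\ge(n-\log_2n)/3-1$ and $(\log_23)/3>0.528$. The first is trivial for $k=0$, so let $k\ge1$. Consider
\[
\Theta(m)=\sum_{j=0}^{N-1}(-1)^je^{\beta j-mj^2}.
\]
For $t=1,\dots,N-1$ and $m=\beta/(2t)>2$,
\[
\Theta(m)=e^{mt^2}\sum_{j=0}^{N-1}(-1)^je^{-m(j-t)^2}.
\]
This has sign $(-1)^t$, because $2\sum_{s\ge1}e^{-2s^2}<1$. Also $\Theta(m)\to1$ as $m\to\infty$. Hence $\Theta$ alternates in sign at $N$ positive points, which are now fixed.

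The weights $e^{\beta j}$ do not depend on $m$, so they cannot be placed in an energy directly. They will arise from differences between nearly equal energy levels.

Use $3k$ of the bits as $u_i,v_i,y_i$ for $0\le i<k$, and use $\ell$ more as the binary digits of an integer $z\in[0,2^\ell)$. Unused bits multiply both partition functions by the same constant and may be ignored. Define the affine functions
\[
j=\sum_{i<k}3^i(u_i+2v_i),\qquad
g_i=1+(e^{\beta3^i}-1)u_i+(e^{2\beta3^i}-1)v_i .
\]
The configurations $(u,v)$ with $u_iv_i=0$ for all $i$ correspond bijectively to $j\in\{0,\dots,N-1\}$. On them,
\[
\prod_ig_i=e^{\beta j},\qquad (-1)^{\sum_iu_i}=(-1)^j .
\]
For $\sigma\in\{0,1\}$ and $\varepsilon,\Lambda>0$, define the quadratic energy
\[
E_\sigma=j^2+\varepsilon\sum_iy_ig_i+\Lambda\Big[\sum_iu_iv_i+\Big(\sum_i(u_i+y_i)-2z-\sigma\Big)^2\Big].
\]
As $\Lambda\to\infty$, only configurations on which the bracket vanishes contribute to $Z_{E_\sigma}(m)$. For each $(u,v,y)$ with all $u_iv_i=0$, exactly one pair $(z,\sigma)$ makes it vanish, since $k<2^\ell$. For that pair, $(-1)^\sigma=(-1)^{j+\sum_iy_i}$. Summing over $y$ gives
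\[
\lim_{\Lambda\to\infty}\big(Z_{E_0}(m)-Z_{E_1}(m)\big)=\sum_{j=0}^{N-1}(-1)^je^{-mj^2}\prod_{i<k}\big(1-e^{-m\varepsilon g_i}\big).
\]
After division by $(m\varepsilon)^k$, the right side tends to $\Theta(m)$ as $\varepsilon\to0$. Choose $\varepsilon$ small and then $\Lambda$ large. Then $Z_{E_0}-Z_{E_1}$ has the sign of $\Theta$ at the $N$ fixed points, and Lemma \ref{lem:alt} gives $R_2(n)\ge N-1$.
\end{proof}

\begin{remark}
The hypothesis of Lemma \ref{lem:alt}(2) consists of finitely many strict inequalities. The bounds in (i) and (ii) are therefore witnessed by an open set of pairs in the model, with orders depending on the pair. In particular, both distributions may be taken without multiplicity.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}(iii): Twice the dimension for every choice of orders}\label{sec:iii}

The bound $r_d(n)\le2D+1$ follows from Proposition \ref{prop:sontag} and Lemma \ref{lem:alt}(1), since $\Hp{m}(p_E)$ is analytic in $m$ and the coefficients of $E$.

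The lower bound uses a distribution that lies in two differently labeled copies of the model. Near it, the orders must resolve the directions of both copies at once. Let $V$ be the $D$-dimensional space of functions of degree at most $d$ that sum to zero over $\{0,1\}^n$.

\begin{proposition}\label{prop:two}
Let $\pi$ be a permutation of $\{0,1\}^n$, and put $V'=\{E\circ\pi:E\in V\}$. If some $E_0\in V\cap V'$ takes $K$ distinct values, then $r_d(n)\ge\dim(V+V')$.
\end{proposition}

\begin{proof}
Put $W=V+V'$, and let $M=\{m_1,\dots,m_r\}$ be any set of positive orders with $1\le r<\dim W$. For $v\in W$ and $t\in\R$, let $\langle v\rangle_t$ be the mean of $v$ under $p_{tE_0}$, and put
\[
f_v(t)=\Cov_{p_{tE_0}}(E_0,v)=-\frac d{dt}\langle v\rangle_t .
\]
If $f_v\equiv0$, then $\langle v\rangle_t=\langle v\rangle_0=0$ for all $t$, so $\sum_xv(x)e^{-tE_0(x)}\equiv0$. The values of $E_0$ are distinct, so $v=0$. Thus $v\mapsto f_v$ is an injective linear map into the analytic functions. Gaussian elimination on Taylor coefficients gives $v_1,\dots,v_r\in W$ and integers $0\le k_1<\dots<k_r$ with $f_{v_a}(t)=t^{k_a}(1+O(t))$. As $\lambda\downarrow0$,
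\[
\det\big[f_{v_a}(\lambda m_b)\big]_{a,b=1}^r=\lambda^{k_1+\dots+k_r}\Big(\det\big[m_b^{k_a}\big]_{a,b=1}^r+O(\lambda)\Big).
\]
The determinant on the right is nonzero, because a nonzero polynomial with at most $r$ terms has fewer than $r$ positive roots. Fix $\lambda>0$ for which the left side is nonzero. By \eqref{eq:basic}, the differential of $E\mapsto T_M(p_E)$ at $\lambda E_0$ sends $v$ to $\big(-\lambda m_b^2f_v(\lambda m_b)\big)_b$. It therefore maps $W$ onto $\R^r$.

Choose a subspace $U\subset V'$ with $W=V\oplus U$. The map
\[
V\times U\to\R^r,\qquad (v,u)\mapsto T_M(p_{\lambda E_0+v})-T_M(p_{\lambda E_0+u}),
\]
vanishes at the origin and has surjective differential there. Since $r<\dim W$, the implicit function theorem provides zeros $(v,u)\ne(0,0)$ arbitrarily close to the origin. For these, $v\ne u$ because $V\cap U=\{0\}$.

Close to the origin, $\lambda E_0+v$ and $\lambda E_0+u$ put the cells in the same strict order, and both sum to zero. Their distributions could be equivalent only if $v=u$, so they are inequivalent. The first lies in $\Mod_{n,d}$, and the second is a relabeling of a member of $\Mod_{n,d}$. Hence $M$ is not characterizing.
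\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}(iii)]
Write $s_i=(-1)^{x_i}$. The monomials $s_S=\prod_{i\in S}s_i$, $S\subset\{1,\dots,n\}$, form an orthogonal basis of all functions on the cube. Those with $1\le|S|\le d$ span $V$.

Let $\pi$ be the permutation that replaces the spins $s_i$ by the bonds
\[
b_1=s_1,\qquad b_i=s_{i-1}s_i\quad(2\le i\le n).
\]
Then $\prod_{i\in T}b_i=s_{\partial T}$, where $\partial T$ is the set of $j\in\{1,\dots,n\}$ such that exactly one of $j,j+1$ lies in $T$. The map $T\mapsto\partial T$ permutes the nonempty subsets. The space $V'$ is spanned by the $s_{\partial T}$ with $1\le|T|\le d$.

Since $d\ge2$, the function $E_0=\sum_i2^ib_i$ lies in $V\cap V'$, and it takes $K$ distinct values. Proposition \ref{prop:two} yields
\[
r_d(n)\ge\dim(V+V')=2D-\#\{T:1\le|T|\le d,\ |\partial T|\le d\}.
\]
Split $T$ into maximal runs of consecutive integers. A run containing $1$ contributes one element to $\partial T$, and every other run contributes two. A set counted above thus has at most $\lfloor d/2\rfloor$ runs with a free starting point, and its run lengths sum to at most $d$. The count is $O_d(n^{\lfloor d/2\rfloor})$.

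For $d=2$, the counted sets are the $n$ singletons and the $n-1$ adjacent pairs. This gives $r_2(n)\ge n(n+1)-(2n-1)=n^2-n+1$.

Finally, suppose $3d\ge2n-1$. For each $j<n$ in $\partial T$, the pair $\{j,j+1\}$ contains an index outside $T$, and each index lies in at most two such pairs. So $|T|>d$ implies
\[
|\partial T|\le2(n-|T|)+1\le2n-2d-1\le d .
\]
Every nonconstant monomial then lies in $V$ or in $V'$, and $r_d(n)\ge K-1$. Proposition \ref{prop:upper} gives equality.
\end{proof}

\begin{remark}
The smallest example is the $2\times2\times2$ table without three-way interaction. It has six parameters, yet no six orders characterize it. It needs seven, as many as the unrestricted table.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}(iv): Independent bits}\label{sec:iv}

\begin{proof}
Put $\rho=\prod_{j=1}^nj!$, and choose positive orders $m_0<\dots<m_{n-1}$ with $m_{a+1}\ge\rho m_a$. For $y>0$ define
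\[
\kappa_a(y)=\frac1{\cosh^2(m_a\sqrt y)},\qquad
\lambda_a=-\frac{\kappa_a'(y)}{\kappa_a(y)}=\frac{m_a\tanh(m_a\sqrt y)}{\sqrt y}.
\]
Then $\lambda_{a+1}\ge\rho\lambda_a$. The product formula for $\cosh$ gives
\[
\frac{\kappa_a(y-t)}{\kappa_a(y)}=\prod_{l\ge1}(1-w_lt)^{-2},\qquad\text{with } w_l>0 \text{ and } 2\sum_lw_l=\lambda_a .
\]
Coefficientwise, this series in $t$ lies between $e^{\lambda_at}$ and $(1-\lambda_at)^{-1}$. Therefore
\[
\frac{\lambda_a^j}{j!}\le B_{ja}:=\frac{(-1)^j\kappa_a^{(j)}(y)}{j!\,\kappa_a(y)}\le\lambda_a^j .
\]
Let $k\le n$ and $P=\prod_{j<k}\lambda_j^j$. The diagonal term of $\det[B_{ja}]_{0\le j,a<k}$ is at least $P/\prod_{j<k}j!$. Each of the other $k!-1$ terms has modulus at most $P/\rho$, since swapping an inverted pair of a permutation $\tau$ multiplies $\prod_j\lambda_{\tau(j)}^j$ by at least $\rho$. So the determinant is positive.

All initial Wronskians of $\kappa_0,\dots,\kappa_{n-1}$ are thus nonzero on $(0,\infty)$. By the Wronskian criterion for extended complete Tchebycheff systems \cite[Ch.~XI]{karlin}, a nontrivial combination of $\kappa_0,\dots,\kappa_{k-1}$ has at most $k-1$ positive zeros, counted with multiplicity.

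Now let $E=\sum_i\theta_is_i$ and $F=\sum_i\eta_is_i$. Since $Z_E(m)=\prod_i2\cosh(m\theta_i)$, \eqref{eq:basic} gives
\[
\Hp{m_a}(p_E)-\Hp{m_a}(p_F)=-\frac{m_a^2}2\int_0^\infty\kappa_a(y)u(y)\,dy,
\]
where $u(y)=\#\{i:\theta_i^2>y\}-\#\{i:\eta_i^2>y\}$. On $\R$, the function $u$ is integer-valued, compactly supported, and of total variation at most $2n$. If it is not identically zero, it has $k-1$ sign changes for some $k\le n$.

Choose a nontrivial combination of $\kappa_0,\dots,\kappa_{k-1}$ that vanishes at $k-1$ points separating the sign blocks of $u$. These zeros are simple and there are no others, so its integral against $u$ is nonzero. Hence equality of GSE at all $n$ orders forces $u\equiv0$. The multisets $\{|\theta_i|\}$ and $\{|\eta_i|\}$ then coincide, and $p_E,p_F$ are equivalent. Thus $r_1(n)\le n$.

The same argument shows that distinct points of the open set $\theta_1>\dots>\theta_n>0$ give inequivalent distributions. A characterizing set of $r$ orders maps this open set continuously and injectively into $\R^r$. By invariance of domain, $r\ge n$.
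\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}: The bound $K-1$}\label{sec:upper}

The statement is due to Zhang. The univalence argument in \cite{zhang} bounds the difference quotient of each of several functions by that of their maximum, which is justified only for the functions attaining the maximum. Since the sharpness claims above depend on the bound, a different proof is included. It adapts the classical device of multiplying by $(1+x)^L$ when counting sign changes \cite[Part V]{polyaszego}.

\begin{proof}
Let $U(t,c)$ be nonincreasing in $c$. A \emph{zigzag} of $U$ consists of points $t_0<\dots<t_K$, marked alternately positive and negative, together with levels $c_1,\dots,c_K$. For each $l$, the values $U(t_{l-1},c_l)$ and $U(t_l,c_l)$ must be nonzero and have the signs marked at $t_{l-1}$ and $t_l$.

For energies $E,F$ on $K$ letters, put $N_E(t)=\#\{x:E(x)\le t\}$ and $u(t,c)=N_E(t)-N_F(t+c)$. This function has no zigzag. Indeed, given one, set $i_l=N_E(t_l)$ at positive points and $i_l=N_E(t_l)+1$ at negative points. Then $1\le i_l\le K$. The index increases strictly from a positive point to a negative one. It also does so from a negative point to a positive one, because then
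\[
N_E(t_{l-1})<N_F(t_{l-1}+c_l)\le N_F(t_l+c_l)<N_E(t_l).
\]
This would give $K+1$ distinct indices in $\{1,\dots,K\}$.

Next, for integer $t$, a zigzag of $U(t,c)+U(t-1,c)$ yields a zigzag of $U$. At a positive point $t_l$, take the largest level $c$ attached to it, and choose $t_l'\in\{t_l-1,t_l\}$ with $U(t_l',c)>0$. Monotonicity gives positivity at its other level, if there is one. At a negative point, use the smallest level. Then $t'_{l-1}\le t'_l$, and equality is excluded by the opposite signs at level $c_l$.

By induction, for every $\delta>0$ and $L\ge0$, the function
\[
U_L(s,c)=\sum_{t\in\mathbb Z}\binom L{s-t}u(\delta t,c),\qquad s\in\mathbb Z,
\]
has no zigzag. For fixed $c$, $u(\cdot,c)$ is a step function of compact support. If $L\to\infty$ and $s/L\to x/(1+x)$ with $x>0$, then $U_L(s,c)/\binom Ls\to\sum_tx^tu(\delta t,c)$. A zigzag involves finitely many strict inequalities, so this limit has none as a function of $(x,c)$. Put $x=e^{-m\delta}$, which only reverses the order of the points. Multiplying by $\delta$ and letting $\delta\to0$ shows that
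\[
\int_\R e^{-mt}u(t,c)\,dt=\frac{Z_E(m)-e^{mc}Z_F(m)}m
\]
has no zigzag in $(m,c)$. It has the sign of $\phi(m)-c$, with $\phi$ as in Lemma \ref{lem:alt}.

Suppose $\phi'$ had nonzero alternating signs at $s_1<\dots<s_K$. Take $c_l=\phi(s_l)$. For $0<l<K$, let $t_l$ maximize $\phi$ on $[s_l,s_{l+1}]$ if $\phi'(s_l)>0$, and minimize it otherwise. Take $t_0$ just below $s_1$ and $t_K$ just above $s_K$. This is a zigzag of $\phi(m)-c$, which is impossible. So, for all $E$ and $F$, the difference $G(m)=\Hp{m}(p_E)-\Hp{m}(p_F)$ has at most $K-2$ sign changes.

Finally, let $p_E,p_F$ be inequivalent. Then $G$ is analytic and not identically zero, and one of the energies, say $E$, is nonconstant. Suppose $G$ has $K-1$ distinct positive zeros. By \eqref{eq:basic} and $\Var_{p_{mE}}(E)>0$, replacing $E$ by $(1+\varepsilon)E$ strictly lowers $G$ everywhere, and replacing it by $(1-\varepsilon)E$ strictly raises $G$. For small $\varepsilon>0$, the sign changes among the chosen zeros persist. One of the two replacements turns at least half of the remaining zeros into two sign changes each. This produces at least $K-1$ sign changes, a contradiction.
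\end{proof}

\section{Conclusion}\label{sec:conclusion}

On the full simplex, the number of parameters, the number of best orders and the number of arbitrary orders are all $K-1$. For binary log-linear models with fixed $d\ge2$ and large $n$, the three quantities separate. The best choice of orders needs about twice the dimension, and a guarantee for arbitrary orders needs exponentially many. For $d\ge3$, knowing the model improves the bound $K-1$ by at most a constant factor.

The large failing sets of orders in (i) and (ii) form a null set, by Proposition \ref{prop:sontag}. The results do not decide whether a particular sequence, such as $1,2,3,\dots$, behaves as badly. Three further questions remain. The exponential growth rate of $R_2(n)$ lies between $3^{1/3}$ and $2$ but is not determined. It is open whether $R_d(n)/2^n$ tends to one for some fixed $d$. The exact value of $r_2(n)$ is known here only to within $2n$.

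\end{document}
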